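# Sharp logarithmic rates for penalised BSDEs in randomised mean-field control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denkert, Kharroubi and Pham obtain the value of a mean-field control problem with common noise as the limit of penalised BSDEs, driven by a Poisson measure with $L^0$-valued marks. The limit does not depend on the Poisson intensity, which is therefore free to be tuned for speed. We show that, in general, no tuning gives an algebraic rate in the penalisation parameter $n$. For an explicit two-dimensional Lipschitz problem with horizon $T$, every intensity leaves an error of at least $(T^2\pi^{-3/2}+o(1))(\log n)^{-1/2}$, and one intensity attains this constant. For a smooth variant, the optimal error is asymptotic to $2T^3/(3\pi^2\log n)$. Conversely, some intensity achieves $O((\log n)^{-1/2})$ whenever the volatilities are uncontrolled and the data are Lipschitz in state and law, $\frac12$-Hölder in time, and of bounded oscillation in the action. If a single intensity must serve a whole class of two-action problems with periodic convolution-type coefficients in dimension $d$, the optimal worst-case rate is $(\log n)^{-1/(d+2)}$.

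**Keywords:** mean-field control with common noise; control randomisation; penalisation; lower bounds; functional quantisation.

## 1 Introduction

Consider a population whose representative member evolves according to

$$dX_s=b(s,X_s,m_s,\alpha_s)\,ds+\sigma(s,X_s,m_s,\alpha_s)\,dW_s+\sigma^0(s,X_s,m_s,\alpha_s)\,dB_s,\qquad X_0=\xi. \tag{1.1}$$

Here $W$ is the idiosyncratic noise, $B$ is the common noise and $m_s=\mathcal L(X_s\mid B)$. We write $V$ for the supremum over controls of

$$J(\alpha)=\mathbb E\Big[g(X_T,m_T)+\int_0^Tf(s,X_s,m_s,\alpha_s)\,ds\Big]. \tag{1.2}$$

Control randomisation lets the marks of a Poisson measure act as the control and optimises over changes of its intensity. It originates in [5] and leads to BSDEs with constrained jumps [14]; see [8] for a survey. These BSDEs are constructed by penalisation, and the $n$-th penalised equation gives the best reward obtainable when the intensity is multiplied by at most $n$. Algebraic error bounds are known in finite dimension, for the penalisation of impulse control problems [3, 18] and for discretely imposed jump constraints [13].

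The method was brought to mean-field control in [1], without common noise. Denkert, Kharroubi and Pham [7] treat general initial laws and common noise by taking as marks random variables that depend on the idiosyncratic information. They prove that the penalised values $V^n_\lambda$ increase to $V$ for every admissible intensity $\lambda$. We know of no previous quantitative result on this convergence. It is natural to hope that a good choice of $\lambda$ restores an algebraic rate. The following example rules this out.

**Example 1.1.** Let $W$ and $B$ be scalar, let the action space be $\mathbb R$, and fix $p\in[1,2]$. Take $\xi=0$, $g=0$ and

$$dX^1_s=dW_s,\qquad dX^2_s=X^1_s\,dB_s,\qquad f=-\ell_p(a-x_2),\qquad \ell_p(z)=1-e^{-|z|^p}.$$

The control $\alpha=X^2$ is optimal and $V=0$. The dynamics are those of Clark and Cameron [6]. The reward is bounded and Lipschitz, and it is smooth for $p=2$.

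Our results are as follows.

1. In Example 1.1, every intensity satisfies $V-V^n_\lambda\ge(c_p+o(1))(\log n)^{-p/2}$. The constant $c_p$ is explicit and is attained (Theorem 4.3). In a second example, a logarithmic lower bound persists even if marks may be feedback functions of an agent's own path (Proposition 4.4).
2. Every problem with uncontrolled volatilities and the Lipschitz-type regularity of Assumption A admits an intensity with $V-V^n_\lambda\le C(\log n)^{-1/2}$. So Example 1.1 with $p=1$ is a worst case in this class. If in addition $\sigma^0=0$, an algebraic rate is attainable (Theorem 5.3).
3. If $\lambda$ is chosen before the coefficients, the rate deteriorates with the dimension. For a class of two-action problems with periodic convolution-type coefficients, the minimax error has exact order $(\log n)^{-1/(d+2)}$ (Theorem 6.1).

The lower bounds rest on the observation that, at level $n$, the current mark carries at most about $\log n$ nats of information on $B$. We combine this with Gaussian rate-distortion theory [2, 17]. Marks are arbitrary nonlinear functionals of $W$ and the loss is not a Hilbert norm, so the exact constant also requires a covering lemma.

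The upper bound requires a near-optimal control that takes few values. The closest results concern functional quantisation. The rate $(\log n)^{-1/2}$ is known for Brownian motion [17] and for a large class of multidimensional Itô processes [10], and finitely supported approximation in adapted Wasserstein distance is studied in [11]. Here the object to be coded is an $L^0$-valued control with no regularity in $B$, and the code cannot anticipate. We construct a second Brownian motion that shadows $B$ at a bounded average number of bits per time step. Its two ingredients are classical: the innovations of a Kalman filter [12], and rejection sampling from shared randomness [9].

Section 2 fixes the setting, and Section 3 gives two general lemmas on bounded intensities. Sections 4, 5 and 6 contain the three results. Two longer proofs are placed in the appendices.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathcal W_2$ for the Wasserstein distance. The norm of $\mathsf H=L^2[0,T]$ is $\|\cdot\|$. The variable $Z$ is standard normal, and $[w]_t$ is the path $w$ stopped at $t$. Given $N\in\mathbb N$, we put $h=T/N$ and $t_k=kh$.

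## 2 Setting

We work in the framework of [7] with initial time $0$. The Brownian motions $W$ and $B$ are independent, and $B$ has dimension $q$. The separable $\sigma$-algebra $\mathcal G$ is independent of both and supports a uniform random variable. The initial state $\xi$ is $\mathbb R^d$-valued and $\mathcal G$-measurable. Controls are $\mathcal G\vee\mathbb F^{W,B}$-predictable processes with values in a Polish space $A$.

**Assumption A.** The functions $b,\sigma,\sigma^0,f,g$ are continuous, and $\sigma,\sigma^0$ do not depend on the action. There is a constant $L$ such that $\|\xi\|_2\le L$ and each of these five functions $\varphi$ satisfies

$$|\varphi(t,x,m,a)-\varphi(t',x',m',a)|\le L\big(|t-t'|^{1/2}+|x-x'|+\mathcal W_2(m,m')\big),$$

$$|\varphi(0,0,\delta_0,a)|+|\varphi(t,x,m,a)-\varphi(t,x,m,a')|\le L.$$

This implies the standing assumptions of [7], and all our examples satisfy it. Constants $c,C>0$ depend only on $L$, $T$ and the dimensions, unless stated otherwise. Standard estimates give, uniformly in the control,

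$$\|X_t\|_2\le C,\qquad \|\mathcal W_2(m_t,m_s)\|_2\le\|X_t-X_s\|_2\le C|t-s|^{1/2}. \tag{2.1}$$

The space of *marks* at time $s$ is $\mathcal A_s=L^0(\Omega,\mathcal G\vee\mathcal F^W_s,\mathbb P;A)$. An *intensity* is a measurable family $\lambda=(\lambda_s)$ of measures on $\mathcal A_T$ such that

$$\operatorname{supp}\lambda_s=\mathcal A_s,\qquad \lambda_s\ll\lambda_r\ \text{ for } s\le r,\qquad |\lambda|:=\sup_s\lambda_s(\mathcal A_T)<\infty .$$

By [7, Lemma 4.1] there is an intensity $\lambda^*$, which we normalise so that $|\lambda^*|\le1$.

Let $\mu$ be an independent Poisson measure with compensator $\lambda_s(d\phi)ds$, and fix an initial mark $\phi_*\in\mathcal A_0$. Let $\hat I_s$ be the latest mark of $\mu$ in $(0,s]$, or $\phi_*$ if there is none. Evaluating $\hat I_s$ at the idiosyncratic randomness gives an $A$-valued process $I$ [7, Corollary 4.2]. The randomised state solves (1.1) with control $I$ and $m_s=\mathcal L(X_s\mid B,\mu)$.

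Let $\mathcal V^n$ be the set of $\mathbb F^{B,\mu}$-predictable fields $\nu_s(\phi)$ with $0<\inf\nu\le\sup\nu\le n$. Let $\mathbb P^\nu$ be the Girsanov transform under which $\mu$ has compensator $\nu_s(\phi)\lambda_s(d\phi)ds$, and let $J^{\mathcal R}(\nu)$ be the expected reward of the randomised system under $\mathbb P^\nu$. We study

$$V^n_\lambda=\sup_{\nu\in\mathcal V^n}J^{\mathcal R}(\nu).$$

By [7, Lemma 5.1], this is the initial value of the BSDE with penalty $n\int(U_s(\phi))_+\lambda_s(d\phi)$. By [7, Theorems 4.8 and 5.2], it increases to $V$.

The density of $\mathbb P^\nu$ is a function of $(B,\mu)$. For each fixed path of $B$, it is the Girsanov density of a point process with bounded intensity, so it has conditional mean one. Hence, under $\mathbb P^\nu$:

- **(P1)** The law of $(\mathcal G,W,B)$ is unchanged, $(\mathcal G,W)$ is independent of $(B,\mu)$, and conditional laws given $(B,\mu)$ are unchanged. By Girsanov's theorem, $(W,B)$ remains Brownian in $\mathcal G\vee\mathbb F^{W,B,\mu}$.
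- **(P2)** Conditionally on the entire path of $B$, the compensator of $\mu$ is still $\nu_s(\phi)\lambda_s(d\phi)ds$.

## 3 Randomised controls with bounded intensity

We first limit the dependence between the current mark and the common noise. Put

$$Q_n=\delta_{\phi_*}+n\int_0^T\lambda_s\,ds,$$

a measure of total mass at most $1+nT|\lambda|$.

**Lemma 3.1.** *For $\nu\in\mathcal V^n$, $t\le T$ and every Borel set $\Gamma\subset\mathcal A_T\times C([0,T];\mathbb R^q)$,*

$$\mathbb P^\nu\big((\hat I_t,B)\in\Gamma\big)\le\int\mathbb P\big((\phi,B)\in\Gamma\big)\,Q_n(d\phi).$$

*Proof.* Since $\hat I_t$ is either $\phi_*$ or a mark of $\mu$,

$$\mathbf 1_\Gamma(\hat I_t,B)\le\mathbf 1_\Gamma(\phi_*,B)+\iint\mathbf 1_\Gamma(\phi,B)\,\mu(ds,d\phi).$$

Condition on $B$ and use (P2) together with $\nu\le n$. Then integrate over $B$, whose law is unchanged. ∎

In the other direction, $\hat I$ can follow any control whose values are atoms of $\lambda$ of sufficient mass. A *codebook* is a probability measure $\Pi$ on $[0,T]\times\mathcal A_T$ carried by countably many pairs $(t,\phi)$ with $\phi\in\mathcal A_t$. It defines the intensity

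$$\lambda^\Pi_s=\tfrac12\lambda^*_s+\tfrac12\Pi([0,s]\times\cdot\,),\qquad|\lambda^\Pi|\le1.$$

An *$N$-step control* has the form $\alpha_s=\Phi_k(\omega,[B]_{t_k})$ on $(t_k,t_{k+1}]$, where $\Phi_k$ is measurable for the product of $\mathcal G\vee\mathcal F^W_{t_k}$ and the Borel $\sigma$-algebra. Its marks are $\hat\alpha^k=\Phi_k(\cdot,[B]_{t_k})\in\mathcal A_{t_k}$, and we write $\hat\alpha_s=\hat\alpha^k$ on $(t_k,t_{k+1}]$. The next argument follows the idea used in [3] for impulse times.

**Lemma 3.2.** *Let $\Pi$ be a codebook, $\alpha$ an $N$-step control, $E\in\sigma(B)$ and $\rho>0$. Suppose that $n\Pi(\{(t_k,\hat\alpha^k)\})\ge\rho$ on $E$ for all $k<N$. Then, for $\lambda=\lambda^\Pi$, some $\nu\in\mathcal V^n$ satisfies*

$$\int_0^T\mathbb P^\nu(\hat I_s\ne\hat\alpha_s)\,ds\le\frac{3N}\rho+T\,\mathbb P(E^c).$$

*Proof.* Let $\nu_s(\phi)=n$ if $\phi=\hat\alpha_s$, and $\nu_s(\phi)=\varepsilon\in(0,1]$ otherwise. Given $B$, the measure $\mu$ is then Poisson. The probability that it has any point $(r,\phi)$ with $\phi\ne\hat\alpha_r$ is at most $\varepsilon T$.

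Let $s\in(t_k,t_{k+1}]$. On $E$, the conditional probability that the mark $\hat\alpha^k$ does not occur in $(t_k,s]$ is at most $e^{-\rho(s-t_k)/2}$. If neither of these two events happens, then $\hat I_s=\hat\alpha_s$. The integral is therefore at most $2N/\rho+T\mathbb P(E^c)+\varepsilon T^2$. Take $\varepsilon$ small. ∎

## 4 A lower bound for every intensity

We return to Example 1.1. For $v\in\mathsf H$ write $W(v)=\int_0^Tv\,dW$. Integration by parts gives

$$X^2_t=W(\beta_t),\qquad\beta_t(s)=(B_t-B_s)\mathbf 1_{\{s\le t\}}.$$

Define $D(\phi,v)=\mathbb E[\ell_p(\phi-W(v))]$, a continuous function from $\mathcal A_T\times\mathsf H$ to $[0,1]$. By (P1),

$$V-J^{\mathcal R}(\nu)=\int_0^T\mathbb E^\nu\big[D(\hat I_t,\beta_t)\big]\,dt. \tag{4.1}$$

Throughout this section, $\gamma=\|Z\|_p$.

### 4.1 Two auxiliary estimates

The first estimate is a form of the strong converse in Gaussian rate-distortion theory. It uses the classical reverse water-filling weights; see [2] and [17, Section 2].

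**Lemma 4.1.** *Fix $t\in(0,T]$ and $\varepsilon\in(0,1)$, and let $r_n^2=(1-\varepsilon)\,2t^2/(\pi^2\log n)$. There are Borel sets $\mathsf T_n\subset\mathsf H$ such that*

$$\mathbb P(\beta_t\in\mathsf T_n)\to1,\qquad n\sup_{c\in\mathsf H}\mathbb P\big(\beta_t\in\mathsf T_n,\ \|\beta_t-c\|\le r_n\big)\to0.$$

*Proof.* The path $\beta_t$ is a time-reversed Brownian motion on $[0,t]$. In its Karhunen–Loève basis, its coordinates $x_j$ are independent centred Gaussians with variances $\kappa_j=t^2/(\pi^2(j-\frac12)^2)$. Let $v_j$ denote the coordinates of $v\in\mathsf H$. Put

$$k=\lceil(1+\varepsilon)\log n\rceil,\qquad\theta=\kappa_k,\qquad G(v)=\sum_j\Big(1\wedge\frac\theta{\kappa_j}\Big)v_j^2,\qquad\mathsf T_n=\{G\ge r_n^2\}.$$

The mean of $G(\beta_t)$ is $\bar G=k\theta+\sum_{j>k}\kappa_j\sim2t^2/(\pi^2k)$. Its variance is $2\sum_j(\kappa_j\wedge\theta)^2\le2\theta\bar G\le2\bar G^2/k$. Since $r_n^2/\bar G\to1-\varepsilon^2$, Chebyshev's inequality gives the first claim.

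For $c\in\mathsf H$, Gaussian integration gives

$$\mathbb E\exp\Big(\frac{x_j^2}{2\kappa_j}-\frac{(x_j-c_j)^2}{2\theta}\Big)=\sqrt{\theta/\kappa_j}\qquad(j\le k),$$

$$\mathbb E\exp\Big(\frac{x_j^2-(x_j-c_j)^2}{2\theta}\Big)=\exp\Big(\frac{c_j^2}{2\theta}\Big(\frac{\kappa_j}\theta-1\Big)\Big)\le1\qquad(j>k).$$

By independence, Fatou's lemma and Stirling's formula,

$$\mathbb E\exp\Big(\frac{G(\beta_t)-\|\beta_t-c\|^2}{2\theta}\Big)\le\prod_{j\le k}\frac{j-1/2}{k-1/2}=e^{-k(1+o(1))}.$$

The exponential is at least one on the event in the second claim. That event therefore has probability at most $n^{-1-\varepsilon+o(1)}$, uniformly in $c$. ∎

The second estimate shows that a nonlinear mark can serve essentially no more targets than a bounded number of marks of the form $W(c)$.

**Lemma 4.2.** *For $\varepsilon\in(0,1)$ there are $N_\varepsilon<\infty$ and $r_0>0$ such that, for every $\phi\in\mathcal A_T$ and $0<r\le r_0$, the set*

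$$\{v\in\mathsf H:\ D(\phi,v)\le(1-\varepsilon)\gamma^pr^p\}$$

*can be covered by $N_\varepsilon$ closed balls of radius $(1+\varepsilon)r$.*

*Proof.* (i) *Truncation.* Choose $M$ so large that $\|(3|Z|-M)_+\|_p\le\varepsilon\gamma/4$, and choose $r_0$ with $(2Mr_0)^p\le\varepsilon$. For $r\le r_0$ and all $z$,

$$\ell_p(rz)\ge(1-\varepsilon)r^p(|z|\wedge2M)^p.$$

After division by $r$, it suffices to cover

$$S=\big\{v:\ \big\||\psi-W(v)|\wedge2M\big\|_p\le\gamma\big\}$$

by balls of radius $1+\varepsilon$, where $\psi$ is an arbitrary real random variable. If $S$ is not empty, we may subtract some $W(v_0)$ from $\psi$ and assume that $0\in S$.

For $v\in S$, the triangle inequality gives $\||W(v)|\wedge2M\|_p\le2\gamma$. Since $\|3|Z|\wedge2M\|_p>2\gamma$, it follows that $\|v\|\le3$. Let $\tau$ be the projection of $\mathbb R$ onto $[-M,M]$. Using $|\tau(x)-\tau(y)|\le|x-y|\wedge2M$ and the choice of $M$, we get

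$$\|W(v)-\tau(\psi)\|_p\le\gamma(1+\varepsilon/4),\qquad v\in S. \tag{4.2}$$

(ii) *Reduction to finite dimension.* Suppose that $v_1,\dots,v_l\in S$ satisfy

$$s_i:=\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)>1+\varepsilon/2,\qquad i\le l.$$

By Gram–Schmidt, there are independent standard normals $Z_i$ such that $W(v_i)-s_iZ_i$ is a linear combination of $Z_1,\dots,Z_{i-1}$.

Let $u(z)=\gamma^{1-p}|z|^{p-1}\operatorname{sgn}z$. Then $u(Z)$ is centred, $\mathbb E[Zu(Z)]=\gamma$, and $\|u(Z)\|_2\le\|u(Z)\|_{p'}=1$, where $p'\ge2$ is conjugate to $p$. Hölder's inequality and (4.2) give

$$s_i\gamma-\mathbb E[\tau(\psi)u(Z_i)]=\mathbb E\big[(W(v_i)-\tau(\psi))u(Z_i)\big]\le\gamma(1+\varepsilon/4).$$

Summing over $i$ yields

$$l\varepsilon\gamma/4\le\mathbb E\Big[\tau(\psi)\sum_iu(Z_i)\Big]\le M\sqrt l.$$

Hence $l\le l_0:=(4M/(\varepsilon\gamma))^2$.

(iii) *Covering.* A maximal such sequence spans a space $F$ of dimension at most $l_0$. Every $v\in S$ lies within $1+\varepsilon/2$ of its projection on $F$, and this projection has norm at most $3$. The ball of radius $3$ in $F$ has an $\varepsilon/2$-net with at most $(1+12/\varepsilon)^{l_0}$ points. These points are the required centres. ∎

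### 4.2 The exact rate

Set

$$c_p=\mathbb E|Z|^p\,\Big(\frac2{\pi^2}\Big)^{p/2}\frac{T^{p+1}}{p+1},\qquad\text{so that}\quad c_1=\frac{T^2}{\pi^{3/2}},\quad c_2=\frac{2T^3}{3\pi^2}.$$

**Theorem 4.3.** *Consider Example 1.1 with $p\in[1,2]$ and any initial mark.*

*(i) For every $\Lambda\in(0,\infty)$,*

$$\liminf_{n\to\infty}\ (\log n)^{p/2}\inf_{|\lambda|\le\Lambda}\big(V-V^n_\lambda\big)\ge c_p.$$

*(ii) There is an intensity with $|\lambda|\le1$, independent of $n$ and $p$, such that $(\log n)^{p/2}(V-V^n_\lambda)\to c_p$.*

*Proof.* (i) Fix $t\in(0,T]$ and $\varepsilon\in(0,1)$. Take $r_n$ and $\mathsf T_n$ from Lemma 4.1, and let

$$\eta_n=(1-\varepsilon)\Big(\frac{\gamma r_n}{1+\varepsilon}\Big)^p.$$

For large $n$, Lemma 4.2 covers each set $\{v:D(\phi,v)\le\eta_n\}$ by $N_\varepsilon$ balls of radius $r_n$. Applying Lemma 3.1 to the event $\{\beta_t\in\mathsf T_n,\ D(\hat I_t,\beta_t)\le\eta_n\}$, we obtain

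$$\mathbb P^\nu\big(D(\hat I_t,\beta_t)\le\eta_n\big)\le\mathbb P(\beta_t\notin\mathsf T_n)+(1+nT\Lambda)N_\varepsilon\sup_c\mathbb P\big(\beta_t\in\mathsf T_n,\ \|\beta_t-c\|\le r_n\big).$$

The right-hand side tends to zero and depends on neither $\lambda$ nor $\nu$. Since $\varepsilon$ is arbitrary, any sequences $\lambda^n$ and $\nu^n\in\mathcal V^n$ with $|\lambda^n|\le\Lambda$ satisfy

$$\liminf_n\,(\log n)^{p/2}\,\mathbb E^{\nu^n}[D(\hat I_t,\beta_t)]\ge\gamma^p(2t^2/\pi^2)^{p/2}.$$

Fatou's lemma in (4.1) proves (i).

(ii) We use the following result of Luschgy and Pagès [17, (3.6)]. For Brownian motion in $L^2[0,1]$, the infimum of $\mathbb E\min_{c\in\mathcal C}\|B-c\|^2$ over sets $\mathcal C$ of at most $K$ points is asymptotic to $2/(\pi^2\log K)$. By scaling and time reversal, there are sets $\mathcal C_{j,t}\subset L^2[0,t]$ of at most $2^j$ points with

$$\mathbb E\min_{c\in\mathcal C_{j,t}}\|\beta_t-c\|^2=t^2\delta_j,\qquad\delta_j\sim\frac2{\pi^2j\log2}.$$

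Take $N=j^2$. Let $c^k$ be a nearest point to $\beta_{t_k}$ in $\mathcal C_{j,t_k}$, and let $\alpha$ be the step control with marks $\hat\alpha^k=W(c^k)$. For $s\in(t_k,t_{k+1}]$, the increment $\beta_s-\beta_{t_k}$ is centred and independent of $[B]_{t_k}$, with mean square norm at most $Th$. Since $D(W(c),v)\le\gamma^p\|c-v\|^p$ and $p\le2$, Jensen's inequality gives

$$\mathbb E[D(\hat\alpha_s,\beta_s)]\le\gamma^p\big(s^2\delta_j+T^2j^{-2}\big)^{p/2}.$$

Let $\Pi_j$ be uniform on the pairs $(t_k,W(c))$ with $k<N$ and $c\in\mathcal C_{j,t_k}$. Put $\Pi=\sum_j\Pi_j/(j(j+1))$ and $\lambda=\lambda^\Pi$.

Given $n\ge2$, choose the largest $j$ with $j^82^j\le n$. Lemma 3.2 applies with $E=\Omega$ and $\rho=j^4/2$. As $D\le1$, formula (4.1) gives

$$V-V^n_\lambda\le\gamma^p\int_0^T\big(s^2\delta_j+T^2j^{-2}\big)^{p/2}ds+6j^{-2}.$$

Since $j\log2\sim\log n$, the right-hand side is $(c_p+o(1))(\log n)^{-p/2}$. Together with (i), this proves (ii). ∎

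For $p=1$, reaching accuracy $\eta$ thus requires $n\ge\exp\big((T^4\pi^{-3}+o(1))\eta^{-2}\big)$ for any normalised intensity. This holds even if the intensity is designed with knowledge of the solution and of $n$.

### 4.3 Feedback marks

Example 1.1 would be easy if a mark could be a function of the agent's own state. With mean-field interaction, this modification does not restore an algebraic rate.

For a problem whose state is uncontrolled, consider the following larger family of schemes. Marks lie in an arbitrary Polish space, $|\lambda|\le1$, and the action at time $t$ is $\Phi(t,\hat I_t,\omega,[X]_t)$. Here $\Phi$ is jointly measurable and depends on $\omega$ through $\mathcal G\vee\mathcal F^W_t$. The definition of $V^n_\lambda$ and Lemma 3.1 carry over unchanged.

**Proposition 4.4.** *There is a problem satisfying Assumption A, with uncontrolled state, for which every such scheme has $V-V^n_\lambda\ge c(\log n)^{-8}$ for all $n\ge2$.*

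*Proof.* Take $T=2$, $A=[-1,1]$ and $\xi=(U,0)$ with $U$ uniform on $[-1,1]$. Let $\mathsf G(s,u)=s\wedge u-su$ on $[0,1]^2$ and $\mathsf G=0$ elsewhere. Let $\tau$ be the projection onto $[-1,1]$. Set $g=0$ and

$$dX^1_s=0,\qquad dX^2_s=\mathsf G(s,X^1_s)\,dB_s,$$

$$f=-\big(a-\psi(x_1,m)\big)^2,\qquad\psi(u,m)=\int\mathsf G(-u,y_1)\tau(y_2)\,m(dy).$$

Assumption A holds, and $V=0$ because $|\psi|\le1$.

Let $t\ge1$ and $E=\{\sup_{s\le1}|B_s|\le1\}$. On $E$ we have $X^2_t=-\int_0^1B_s\,\partial_s\mathsf G(s,U)\,ds\in[-1,1]$. Hence, on $E$ and for $u\in[0,1]$,

$$\psi(-u,m_t)=\Theta(u):=\frac12\int_0^1\mathsf G(u,v)\int_0^1\mathsf G(s,v)\,dB_s\,dv.$$

On $\{U<0\}$ the state is constant, so the action prescribed by a fixed mark $\phi$ does not depend on $B$. Let $c_{t,\phi}(u)$ be its conditional mean given $U=-u$. By Jensen's inequality, the loss at time $t$, conditionally on $(B,\mu)$, is at least $\frac12\|\Theta-c_{t,\hat I_t}\|^2_{L^2[0,1]}$ on $E$.

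The kernel $\mathsf G$ is the Dirichlet Green function of $[0,1]$. In the basis $\sqrt2\sin(j\pi u)$, the coordinates of $\Theta$ are therefore independent Gaussians with standard deviations $\frac12(j\pi)^{-4}$. Bounding the densities of the first $k$ coordinates gives

$$\sup_c\mathbb P\big(\|\Theta-c\|_{L^2[0,1]}\le r\big)\le\big(2r(k\pi)^4\big)^k=e^{-k}\qquad\text{for }r=\frac1{2e(k\pi)^4}.$$

Choose the least $k$ with $(1+2n)e^{-k}\le\mathbb P(E)/2$, so that $k\le C\log n$. By Lemma 3.1, the expected loss is at least $r^2\mathbb P(E)/4$ at each $t\in[1,2]$. ∎

## 5 A matching upper bound

### 5.1 Coding the common noise

Rounding each of $N$ increments of $B$ to high precision would cost a logarithmic factor in the final rate. We avoid this by letting later steps correct earlier errors.

A *seed* is a random variable $R$ with values in a Polish space, defined on a product extension and independent of $(\mathcal G,W,B)$.

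**Lemma 5.1.** *For every $N$ there are a seed $R$, positive integer random variables $K_0,\dots,K_{N-1}$ and a process $B'$ with the following properties.*

*(i) $K_k$ is a function of $(R,[B]_{t_k})$, and $[B']_{t_k}$ is a function of $(R,K_0,\dots,K_{k-1})$.*

*(ii) $B'$ is a $q$-dimensional Brownian motion in its own filtration.*

*(iii) $\mathbb P(K_0\cdots K_{N-1}>e^{8qN})\le2e^{-N/2}$.*

*(iv) Let $\Sigma$ be a continuous $\mathbb R^{d\times q}$-valued process, adapted to the augmentation $\mathbb F'$ of $\mathcal G\vee\mathbb F^{W,B'}$, with $\|\Sigma_0\|_2\le1$ and $\|\Sigma_t-\Sigma_s\|_2\le|t-s|^{1/2}$. Then*

$$\sup_{t\le T}\Big\|\int_0^t\Sigma\,dB-\int_0^t\Sigma\,dB'\Big\|_2\le C\sqrt h.$$

*The first Itô integral is taken in the augmentation of $\sigma(R)\vee\mathcal G\vee\mathbb F^{W,B}$, and the second in $\mathbb F'$.*

*Proof.* The seed consists of the following independent objects: a vector $e_0\sim\mathcal N(0,2\,\mathrm{Id})$, Brownian paths $w^{k,j}$ on $[0,h]$, and variables $U^{k,j}$ uniform on $[0,1]$, for $k<N$ and $j\ge1$. Put $y^{k,j}=w^{k,j}_h/\sqrt h$ and $\Delta_k=(B_{t_{k+1}}-B_{t_k})/\sqrt h$. Starting from $B'_0=0$, define

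$$K_k=\min\big\{j:\ U^{k,j}\le e^{-|y^{k,j}-e_k|^2/2}\big\},\qquad y_k=y^{k,K_k},$$

$$B'_{t_k+s}=B'_{t_k}+w^{k,K_k}_s\quad(0\le s\le h),\qquad e_{k+1}=e_k+\Delta_k-y_k.$$

On the null set where no $j$ qualifies, take $K_k=1$. Property (i) is immediate.

*Proof of (ii).* Let $\mathcal K_k$ be generated by $e_0$, $[B]_{t_k}$ and the seed variables with first index below $k$. Conditionally on $\mathcal K_k$, step $k$ is rejection sampling. Thus $K_k$ is geometric with success probability

$$\mathsf p(e_k)=2^{-q/2}e^{-|e_k|^2/4},$$

and $y_k$ has law $\mathcal N(e_k/2,\mathrm{Id}/2)$. Acceptance depends only on endpoints, so the bridge part of the accepted path is an independent Brownian bridge. We can therefore write

$$y_k=\frac{e_k}2+\frac{\zeta_k}{\sqrt2},\qquad e_{k+1}=\frac{e_k}2-\frac{\zeta_k}{\sqrt2}+\Delta_k.$$

Here the $\zeta_k$ are standard Gaussian vectors, and $e_0$, the $\zeta_k$, the $\Delta_k$ and the bridges are mutually independent.

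The family $(e_k,y_k)_k$ is centred Gaussian, and induction gives

$$\mathbb E[e_le_k^\top]=2^{1-|l-k|}\,\mathrm{Id}. \tag{5.1}$$

It follows that $\mathbb E[y_ky_k^\top]=\mathrm{Id}$ and $\mathbb E[e_{k+1}y_k^\top]=\frac12\mathrm{Id}-\frac12\mathrm{Id}=0$. By the recursion, $e_l$ and $y_l$ are then uncorrelated with $y_k$ for every $l>k$. So the $y_k$ are independent standard Gaussians, independent of the bridges, which proves (ii).

*Proof of (iii).* Successive conditioning gives $\mathbb E\prod_kK_k\mathsf p(e_k)=1$. This product therefore exceeds $e^N$ with probability at most $e^{-N}$.

By (5.1), the covariance matrix of $(e_k)_{k<N}$ has operator norm at most $6$. Hence $\mathbb E\exp(\sum_k|e_k|^2/24)\le2^{qN/2}$, and

$$\mathbb P\Big(\sum_{k<N}|e_k|^2>24qN\Big)\le2^{qN/2}e^{-qN}\le e^{-N/2}.$$

Outside these two events, $\prod_kK_k\le e^N2^{qN/2}e^{6qN}\le e^{8qN}$.

*Proof of (iv).* Let $t_l$ be the last grid point not after $t$. By the Itô isometry in the respective filtration, each integral is within $C\sqrt h$ in $L^2$ of its left-point Riemann sum up to $t_l$. With $S_k=\Sigma_{t_k}-\Sigma_{t_{k-1}}$, the difference of the two sums is

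$$\sqrt h\sum_{k<l}\Sigma_{t_k}(e_{k+1}-e_k)=\sqrt h\Big(\Sigma_{t_l}e_l-\Sigma_0e_0-\sum_{k=1}^lS_ke_k\Big). \tag{5.2}$$

The $\sigma$-algebra $\mathcal F'_{t_j}$ is generated by $y_0,\dots,y_{j-1}$ and by variables independent of the Gaussian family. So $e_j$ is independent of $\mathcal F'_{t_j}$, and the two boundary terms in the bracket are bounded in $L^2$.

For $k\le j$, split $e_k$ into its Gaussian projection on $(y_i)_{i<j}$ and a remainder. The remainder and $e_j$ are jointly independent of $\mathcal F'_{t_j}$, so

$$\mathbb E[e_je_k^\top\mid\mathcal F'_{t_j}]=\mathbb E[e_je_k^\top].$$

Both $S_k$ and $S_j$ are $\mathcal F'_{t_j}$-measurable. By (5.1),

$$\mathbb E\Big|\sum_{k=1}^lS_ke_k\Big|^2=\sum_{j,k}2^{1-|j-k|}\,\mathbb E\operatorname{tr}(S_k^\top S_j)\le6\sum_k\|S_k\|_2^2\le6T.$$

Thus (5.2) has $L^2$ norm at most $C\sqrt h$. ∎

### 5.2 The optimal rate for a given problem

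Feeding $B'$ instead of $B$ into a near-optimal control gives the following result, proved in Appendix A.

**Proposition 5.2.** *Under Assumption A, for every $N$ there is a codebook $\Pi_N$ such that*

$$V-V^n_{\lambda^\Pi}\le CN^{-1/2}$$

*for every $n$ and every codebook $\Pi$ with $n\Pi\ge e^{19qN}\Pi_N$. If $\sigma^0=0$, the same holds with $N^3$ in place of $e^{19qN}$.*

**Theorem 5.3.** *Under Assumption A, there is an intensity with $|\lambda|\le1$, depending on the problem but not on $n$, such that*

$$V-V^n_\lambda\le C(\log n)^{-1/2},\qquad n\ge2.$$

*This order cannot be improved under Assumption A. If in addition $\sigma^0=0$, the intensity can be chosen so that $V-V^n_\lambda\le Cn^{-1/8}$.*

*Proof.* Let $\Pi=\sum_{N\in\{2,4,8,\dots\}}\Pi_N/N$ and $\lambda=\lambda^\Pi$. Apply Proposition 5.2 with the largest such $N$ for which $e^{20qN}\le n$, or $N^4\le n$ when $\sigma^0=0$. The finitely many $n$ for which no such $N$ exists are covered by the bound $|V|+|V^n_\lambda|\le C$. Optimality of the logarithmic order follows from Theorem 4.3 with $p=1$. ∎

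**Remark 5.4.** The intensity in Theorem 5.3 is built from near-optimal controls. The theorem identifies the best rate that tuning can give, but it is not an algorithm. We make no claim that the exponent $1/8$ is optimal, and we prove no upper bound for controlled volatilities.

## 6 One intensity for a class of problems

In [7] the intensity is chosen without reference to the coefficients. We now determine the cost of such a choice for one class of problems.

Let $\mathfrak H$ be the set of functions $[0,T]\times\mathbb R^d\to[-2,2]$ that are $\mathbb Z^d$-periodic in space and $1$-Lipschitz for the parabolic distance $|t-t'|^{1/2}+|x-x'|$. Let $\mathfrak D$ be the class of problems with $A=\{-1,1\}$, $\xi=0$, $d$-dimensional $W$ and uncontrolled volatilities, in which every scalar entry of $b(\cdot,\pm1)$, $f(\cdot,\pm1)$, $\sigma$ and $\sigma^0$ has the form

$$u(t,x)+\int v(t,x-y)\,m(dy),\qquad u,v\in\mathfrak H,$$

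and $g$ has this form with $t=T$. These problems satisfy Assumption A with a common constant.

**Theorem 6.1.** *There are $c,C>0$, depending only on $d$, $q$ and $T$, such that for all $n\ge2$*

$$c(\log n)^{-1/(d+2)}\le\inf_{|\lambda|\le1}\ \sup_{\mathfrak D}\ \big(V-V^n_\lambda\big)\le C(\log n)^{-1/(d+2)}.$$

*A single intensity achieves the upper bound for all $n$. The lower bound already holds within the problems of $\mathfrak D$ that have $\sigma^0=0$.*

The proof is in Appendix B.

## Appendix A. Proof of Proposition 5.2

### A.1 Stability and seeds

**Lemma A.1.** *Let Assumption A hold, let $(W,B)$ be Brownian in a given filtration, and let $\mathcal C$ be a $\sigma$-algebra. Let $X,X'$ be continuous adapted processes, bounded in $L^2$, whose conditional laws $m,m'$ given $\mathcal C$ are adapted. Suppose that $(X,m)$ solves (1.1) with a control $\alpha$. Suppose also that $(X',m')$ solves the integral form of the same equation, with the same control, up to an additive term $r_t$. Then the expressions (1.2) for $(X,m,\alpha)$ and $(X',m',\alpha)$ differ by at most $C\sup_t\|r_t\|_2$.*

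*Proof.* We have $\mathbb E\,\mathcal W_2(m_s,m'_s)^2\le\|X_s-X'_s\|_2^2$. The Itô isometry therefore gives

$$\|X_t-X'_t\|_2^2\le C\int_0^t\|X_s-X'_s\|_2^2\,ds+C\|r_t\|_2^2.$$

Apply Gronwall's lemma and the Lipschitz continuity of $f$ and $g$. ∎

We also use controls $\alpha^R$ that depend measurably on a seed $R$. Their state solves (1.1) with $m_s=\mathcal L(X_s\mid R,B)$. By Fubini's theorem and strong uniqueness, their reward is the average of $J(\alpha^r)$ over the law of $R$; see [7, Appendix A.2.2].

### A.2 Reduction to step controls

Rates for piecewise constant controls go back to Krylov [16]; see [4] for time discretisation in McKean–Vlasov control. For our purposes, the familiar device of sampling at random times suffices.

**Lemma A.2.** *Under Assumption A, there is an $N$-step control with $J(\alpha)\ge V-C\sqrt h$. If $\sigma^0=0$, its marks can be taken deterministic.*

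*Proof.* Take a control $\alpha$ with $J(\alpha)\ge V-\sqrt h$ and state $(X,m)$. As seed, take independent times $\theta_k$, uniform on $(t_{k-1},t_k]$. Let $\tilde\alpha=\alpha_{\theta_k}$ on $(t_k,t_{k+1}]$ for $1\le k<N$, and let $\tilde\alpha$ be constant on $[0,t_1]$.

For $\varphi\in\{b,f\}$ write $\varphi_s(a)=\varphi(s,X_s,m_s,a)$. Then

$$\int_{t_k}^{t_{k+1}}\varphi_s(\tilde\alpha_s)\,ds-\int_{t_{k-1}}^{t_k}\varphi_s(\alpha_s)\,ds$$

equals

$$\int_{t_k}^{t_{k+1}}\big(\varphi_s(\alpha_{\theta_k})-\varphi_{\theta_k}(\alpha_{\theta_k})\big)ds+\Big(h\varphi_{\theta_k}(\alpha_{\theta_k})-\int_{t_{k-1}}^{t_k}\varphi_s(\alpha_s)\,ds\Big).$$

By (2.1), the first term has $L^2$ norm at most $Ch^{3/2}$. The second terms have norm at most $Ch$, and given $(\mathcal G,W,B)$ they are centred and independent across $k$. Summing, and bounding the unmatched end intervals by $Ch$, we get

$$\sup_t\Big\|\int_0^t\big(\varphi_s(\tilde\alpha_s)-\varphi_s(\alpha_s)\big)ds\Big\|_2\le C\sqrt h.$$

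The volatilities are uncontrolled, so Lemma A.1 shows that $\tilde\alpha$ has reward at least $V-C\sqrt h$. Some fixed value of the seed does at least as well, and it gives an $N$-step control.

If $\sigma^0=0$, the path of $B$ acts only as a seed and can be fixed in the same way. ∎

### A.3 Construction of the codebook

Let $\alpha_s=\Phi_k(\omega,[B]_{t_k})$ be the control from Lemma A.2. With $B'$ from Lemma 5.1, set

$$\alpha^R_s=\Phi_k(\omega,[B']_{t_k}),\qquad s\in(t_k,t_{k+1}].$$

By Lemma 5.1(i), $\alpha^r$ is an $N$-step control for every value $r$ of the seed.

Let $(X',m')$ solve (1.1) with noises $(W,B')$ and control $\alpha^R$. Since $(\mathcal G,W,B')$ has the law of $(\mathcal G,W,B)$, expression (1.2) for $(X',m',\alpha^R)$ equals $J(\alpha)$. Since $(\mathcal G,W)$ is independent of $(R,B)$, we also have $m'_s=\mathcal L(X'_s\mid R,B)$.

Thus $X'$ solves the equation with noises $(W,B)$ up to the remainder

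$$r_t=\int_0^t\Sigma\,dB'-\int_0^t\Sigma\,dB,\qquad\Sigma_s=\sigma^0(s,X'_s,m'_s).$$

By (2.1), a constant multiple of $\Sigma$ satisfies the hypotheses of Lemma 5.1(iv). Lemma A.1 then shows that the average of $V-J(\alpha^r)$ over the seed is at most $CN^{-1/2}$.

For fixed $r$, let $E_r\in\sigma(B)$ be the event $\{K_0\cdots K_{N-1}\le e^{8qN}\}$. By Lemma 5.1(iii), the average of

$$\big(V-J(\alpha^r)\big)+\sqrt N\,\mathbb P(E_r^c)$$

is at most $CN^{-1/2}$. Both summands are nonnegative, so we may fix $r$ such that

$$J(\alpha^r)\ge V-CN^{-1/2},\qquad\mathbb P(E_r^c)\le C/N. \tag{A.1}$$

For this $r$, the $k$-th mark of $\alpha^r$ is $\phi_k(K_0,\dots,K_{k-1})$ for a deterministic map $\phi_k:\mathbb N^k\to\mathcal A_{t_k}$. Define the codebook

$$\Pi_N=\frac1N\sum_{k<N}\ \sum_{j\in\mathbb N^k}\Big(\prod_{i<k}\frac1{j_i(j_i+1)}\Big)\delta_{(t_k,\phi_k(j))}.$$

On $E_r$, each mark used by $\alpha^r$ has mass at least $N^{-1}2^{-N}e^{-16qN}\ge e^{-18qN}$. If $n\Pi\ge e^{19qN}\Pi_N$, the hypothesis of Lemma 3.2 therefore holds with $\rho=N^2\le e^{qN}$.

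If $\sigma^0=0$, use instead the control with deterministic marks from Lemma A.2, and let $\Pi_N$ be uniform on its $N$ pairs $(t_k,\hat\alpha^k)$. Then (A.1) holds with the sure event, and $n\Pi\ge N^3\Pi_N$ again gives $\rho=N^2$.

### A.4 Conclusion

Rename the control just constructed $\alpha$, and let $(X',m')$ now denote its state. Lemma 3.2 and (A.1) give $\nu\in\mathcal V^n$ with

$$\delta:=\int_0^T\mathbb P^\nu(\hat I_s\ne\hat\alpha_s)\,ds\le C/N.$$

By (P1), we have $I_s=\alpha_s$ almost surely on $\{\hat I_s=\hat\alpha_s\}$. Also by (P1), under $\mathbb P^\nu$ the triple $(X',m',\alpha)$ still has reward $J(\alpha)$, and $m'_s=\mathcal L(X'_s\mid B,\mu)$.

The process $X'$ solves the equation with control $I$ up to the remainder

$$r_t=\int_0^t\big(b(s,X'_s,m'_s,\alpha_s)-b(s,X'_s,m'_s,I_s)\big)ds.$$

By the oscillation bound in Assumption A, its norm in $L^2(\mathbb P^\nu)$ is at most $L\sqrt{T\delta}$. Replacing $\alpha$ by $I$ in the running reward costs at most $L\delta$. Lemma A.1 now gives

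$$J^{\mathcal R}(\nu)\ge J(\alpha)-CN^{-1/2}\ge V-CN^{-1/2}.\qquad∎$$

## Appendix B. Proof of Theorem 6.1

### B.1 The upper bound

The set $\mathfrak H$ has an $\varepsilon$-net in the supremum norm with at most $\exp(C\varepsilon^{-(d+2)})$ elements. This is the argument of Kolmogorov and Tikhomirov [15]. List the points of a grid of mesh $\varepsilon^2$ in time and $\varepsilon$ in space so that consecutive points are neighbours, and round the function values to multiples of $\varepsilon$. There are $O(1/\varepsilon)$ choices for the first value and $O(1)$ choices for each later one.

Consequently $\mathfrak D$ contains a subset $\mathfrak D_N$ of at most $\exp(CN^{(d+2)/2})$ problems such that the data of every problem in $\mathfrak D$ are uniformly within $N^{-1/2}$ of those of some member of $\mathfrak D_N$. By Lemma A.1, such a perturbation changes $V$ and $V^n_\lambda$ by at most $CN^{-1/2}$, uniformly in $n$ and $\lambda$.

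Let $\bar\Pi_N$ be the average of the codebooks $\Pi_N$ of Proposition 5.2 over $\mathfrak D_N$, and let $\Pi=\sum_{N\in\{2,4,\dots\}}\bar\Pi_N/N$. That proposition gives $\sup_{\mathfrak D}(V-V^n_{\lambda^\Pi})\le CN^{-1/2}$ as soon as

$$\log n\ge\log N+CN^{(d+2)/2}+19qN.$$

For large $n$ we may take $N\ge c(\log n)^{2/(d+2)}$. The remaining $n$ are absorbed in the constant.

### B.2 The lower bound

We construct many problems, no two of which can be served by the same mark.

(i) *The family.* Let $k\ge2$ be an integer and put $\varepsilon=1/k$. Divide $[T/4,T/2]\times(\mathbb R/\mathbb Z)^d$ into $M=k^{d+2}$ cells of duration $T\varepsilon^2/4$ and side $\varepsilon$. Let $\chi_i$ be the parabolic distance to the complement of the $i$-th open cell. Then $0\le\chi_i\le\varepsilon$, and $\chi_i\ge c\varepsilon$ on a fixed proportion of the cell. For $z\in\{0,1\}^M$, the function $\psi_z=\sum_iz_i\chi_i=\max_iz_i\chi_i$ is $1$-Lipschitz.

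By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{0,1\}^M$. Greedy selection gives a set $\mathcal Z$ of at least $e^{M/8}$ points at mutual Hamming distance at least $M/4$ (the Gilbert–Varshamov bound).

For $z\in\mathcal Z$ and a constant $\kappa\in(0,1)$ to be fixed, take $b=0$, $\sigma^0=0$, $g=0$ and

$$\sigma=\operatorname{diag}(1+\kappa\psi_z,1,\dots,1),\qquad f=a\Psi(x_1),\qquad\Psi(y)=\frac\varepsilon{2\pi}\sin\frac{2\pi y}\varepsilon.$$

This problem belongs to $\mathfrak D$. Its state $X^z$ differs from $W$ only in the first coordinate, by

$$Y^z_t=\kappa\int_0^t\psi_z(s,X^z_s)\,dW^1_s.$$

The optimal action is the sign of $\Psi(X^{z,1}_t)$. By (P1),

$$V-J^{\mathcal R}(\nu)=\int_0^T\mathbb E^\nu[D_{z,t}(\hat I_t)]\,dt,\qquad D_{z,t}(\phi)=\mathbb E\big[|\Psi(X^{z,1}_t)|-\phi\,\Psi(X^{z,1}_t)\big]\ge0. \tag{B.1}$$

(ii) *The states are separated.* In this step the constants do not depend on $\kappa$. The Burkholder–Davis–Gundy inequality gives $\|Y^z_t\|_4\le C\kappa\varepsilon$. Since $\psi_z$ is $1$-Lipschitz, it follows that

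$$\Big\|Y^z_T-\kappa\int_0^T\psi_z(s,W_s)\,dW^1_s\Big\|_2\le C\kappa^2\varepsilon.$$

For $s\ge T/4$, the density of $W_s$ modulo $\mathbb Z^d$ is bounded below. Hence, for distinct $z,z'\in\mathcal Z$,

$$\mathbb E\int_0^T(\psi_z-\psi_{z'})^2(s,W_s)\,ds\ge c\varepsilon^2.$$

For small $\kappa$, the variable $\Delta=(Y^z_T-Y^{z'}_T)/\varepsilon$ therefore satisfies $\|\Delta\|_2\ge c\kappa$ and $\|\Delta\|_4\le C\kappa$.

The Paley–Zygmund inequality gives $\mathbb P(|\Delta|\ge c\kappa/2)\ge c_0>0$, and Markov's inequality gives $\mathbb P(|\Delta|>1/2)\le C\kappa^4$. We fix $\kappa$, depending only on $d$ and $T$, so small that

$$\mathbb P\big(c\kappa/2\le|\Delta|\le1/2\big)\ge c_0/2. \tag{B.2}$$

(iii) *No mark serves two problems.* Let $t\ge3T/4$, and write $P=\Psi(X^{z,1}_t)$ and $P'=\Psi(X^{z',1}_t)$. Every mark satisfies $|\phi|=1$, so

$$D_{z,t}(\phi)+D_{z',t}(\phi)\ge\mathbb E\big[|P|+|P'|-|P+P'|\big].$$

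The variable $\Delta$ is $\mathcal F^W_{T/2}$-measurable, and $X^{z,1}_t=X^{z',1}_t+\varepsilon\Delta$. Given $\mathcal F^W_{T/2}$, the variable $X^{z',1}_t/\varepsilon$ is Gaussian with variance at least $T/4$, so its density modulo $1$ is bounded below. Moreover,

$$\int_0^1\big(|\sin2\pi u|+|\sin2\pi(u+v)|-|\sin2\pi u+\sin2\pi(u+v)|\big)du=\frac4\pi\big(1-|\cos\pi v|\big),$$

and the integrand is nonnegative. With (B.2), this gives a constant $c_1>0$ such that

$$D_{z,t}(\phi)+D_{z',t}(\phi)\ge c\varepsilon\,\mathbb E\big[1-|\cos\pi\Delta|\big]\ge2c_1\varepsilon.$$

For each $t\ge3T/4$, the sets $\Gamma_{z,t}=\{\phi:D_{z,t}(\phi)<c_1\varepsilon\}$, $z\in\mathcal Z$, are therefore disjoint.

(iv) *Counting.* Let $|\lambda|\le1$, and choose the least $k\ge2$ with $e^{M/8}\ge2(1+nT)$. Then $k\le C(\log n)^{1/(d+2)}$. By disjointness,

$$\sum_{z\in\mathcal Z}\int_{3T/4}^TQ_n(\Gamma_{z,t})\,dt\le\frac T4(1+nT).$$

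Some $z$ thus satisfies $\int_{3T/4}^TQ_n(\Gamma_{z,t})\,dt\le T/8$. Lemma 3.1 gives $\mathbb P^\nu(\hat I_t\in\Gamma_{z,t})\le Q_n(\Gamma_{z,t})$ for every $\nu\in\mathcal V^n$. For this $z$, formula (B.1) yields

$$V-V^n_\lambda\ge c_1\varepsilon T/8\ge c(\log n)^{-1/(d+2)}.\qquad∎$$
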